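\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\newcommand{\PX}{\mathcal P_X}
\newcommand{\dist}{\operatorname{dist}}

\title{Order-Optimal Markov Routes for Incremental Subgradient Methods\\ with Polyak-Type Steps on Consistent Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast an incremental subgradient method can be made by designing the Markov chains that carry it through a network of $m$ agents. The agents hold convex Lipschitz functions with a common minimizer and known minimum values. An error bound holds with a sufficiently small constant $\mu$, and no agent has more than a third of the weight. Steps are at most twice Polyak's step, and iterates are combined convexly.

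On every strongly connected directed network, the best worst-case time for one token to reduce the error by a factor $\varepsilon$ is $\Lambda\mu^{-1}\ln(1/\varepsilon)$, up to absolute constants. Here $\Lambda$ is the value of a semidefinite program whose solution yields the chain. The lower bound also covers adaptive routes and any number of tokens that communicate along the links.

For $M$ centrally averaged tokens on an undirected network, we prove a lower bound in terms of a $k$-median cost and attain it with a logarithmic factor more tokens. If the weights are equal and balls of radius $r$ contain of order $r^D$ agents, we determine the optimal time for every $M$: the factor $\Lambda$ becomes $1+m^{1/D}/M^{1+1/D}$.

\noindent\textbf{keywords:} Incremental subgradient method, Markov chains, convex feasibility, semidefinite programming, lower bounds.
\end{abstract}

\section{Introduction}

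An incremental subgradient method~\cite{NB} minimizes a sum of convex functions by working on one term at a time. On a network, a token can carry the iterate from agent to agent along a Markov chain~\cite{JRJ,RNV}. Massambone, Costa and Helou~\cite{MCH} widened this model to chains that may be periodic or reducible, and to several tokens whose results are averaged. In their experiment, on a consistent linear system, two tokens confined to separate recurrent classes made faster initial progress than the usual orders. They asked how efficient chains should be built, and whether transient states can accelerate the method.

Existing rates mostly describe a chain that is already given. They involve its mixing time~\cite{DAJJ}, its hitting time~\cite{Even}, or its Poisson equation~\cite{BS}. The lower bounds in~\cite{DAJJ,Even} also keep the sampling process fixed. One may choose the fastest mixing chain~\cite{BDX}, but this only optimizes one upper bound over one family of routes. For linear systems, random orders and reflections have been studied without any cost of travel~\cite{SV,OZ,HSX}. We know of no earlier result that identifies the best route of such a method on a given network.

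We answer the design question for consistent problems with an error bound, a class that contains the objective of the experiment in~\cite{MCH}. We allow every step up to twice Polyak's~\cite{Polyak}, which is the range in which a step is guaranteed not to move away from any solution. We also allow every convex combination of iterates. For small error bound constants and weights at most $1/3$, we obtain three worst-case results.
\begin{itemize}
\item[(a)] On every strongly connected network, one semidefinite program gives the optimal time for one token, up to absolute constants, and a chain that attains it. Transient states, periodicity and adaptive routing can gain only a constant factor over this chain. The same is true of running all agents in parallel with local communication.
\item[(b)] With central averaging, as in~\cite{MCH}, the relevant quantity on an undirected network is a $k$-median cost. Our upper and lower bounds match up to a logarithmic factor in the number of tokens.
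\item[(c)] On undirected networks with equal weights and $D$-dimensional volume growth, the bounds match for every number $M$ of tokens. The speed-up is of order $M^{1+1/D}$ for $M\le m^{1/(D+1)}$, which is superlinear. It is attained by periodic chains that each serve one region, with suitably chosen averaging weights.
\end{itemize}

Section~\ref{s:alg} defines the problem and the algorithms. Section~\ref{s:an} contains the theorems and their proofs, and Remark~\ref{r:credit} credits the tools that we borrow. Section~\ref{s:ex} gives examples, and Section~\ref{s:con} concludes.

\section{Proposed Algorithms}\label{s:alg}

\subsection{Problem formulation}

The network is a strongly connected directed graph $G$ on $\II=\{1,\dots,m\}$. Let $d(i,j)$ be the length of a shortest path from $i$ to $j$, and let $\Delta=\max d(i,j)$. Given positive weights $\omega_i$ with sum $1$, the problem is
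\[
\min_{x\in X}\ \sum_{i\in\II}\omega_i f_i(x),
\]
where $X\subseteq\R^n$ is closed and convex and each $f_i:\R^n\to[0,\infty)$ is convex. The problem is \emph{consistent}: the set $X^*=\{x\in X: f_i(x)=0\text{ for all }i\}$ is nonempty. We write $\PX$ for the projection onto $X$.

An \emph{$M$-token scheme} starts from $x^0\in X$ and places $M$ tokens on the network. At each time $k=1,2,\dots$, every token follows a link or stays where it is. A token at agent $i$ then takes an available vector $x\in X$ and produces
\begin{equation}\label{step}
x-\lambda g,\qquad g\in\partial f_i(x),\quad \lambda\ge0,\quad \lambda\|g\|^2\le 2f_i(x).
\end{equation}
The available vectors are those obtained from $x^0$ and the vectors produced at earlier times by convex combinations and by $\PX$. The output $x^k$ is any vector available after time $k$. All choices may be random and may depend on the whole problem. This model includes the noiseless method of~\cite{MCH}, for any chain on $G$, whenever its steps satisfy~\eqref{step}.

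A \emph{local scheme} may use any number of tokens, but vectors must travel along the links. A vector produced at agent $i$ at time $k'$ may be used at agent $j$ at time $k>k'$ only if $d(i,j)\le k-k'$. One-token schemes are local, and so is projected consensus~\cite{NOP}.

\subsection{Algorithm description}

For one token, the route comes from a semidefinite program in variables $F_{ij}\ge0$, $i\ne j$:
\begin{equation}\label{sdp}
\begin{aligned}
\Lambda=\min\ &\sum_{i\neq j}F_{ij}\,d(i,j)\\
\text{s.t. }&\sum_jF_{ij}=\sum_jF_{ji}\quad\text{for all }i,\\
&\sum_{i\neq j}F_{ij}(v_i-v_j)^2\ge\sum_{i,j}\omega_i\omega_j(v_i-v_j)^2\quad\text{for all }v\in\R^m.
\end{aligned}
\end{equation}
For an optimal $F$, define
\begin{equation}\label{chain}
(Qv)_i=\frac1{\omega_i}\sum_jF_{ij}(v_j-v_i),\qquad P=(I-Q/\Lambda)^{-1}.
\end{equation}
By Lemma~\ref{l:sdp} in the Appendix, $P$ is a transition matrix with stationary distribution $\omega$.

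\begin{algo}[one token]\label{a:one}
Put $\rho=1/(1+\Lambda)$ and $\zeta=1/\Delta$. Draw an agent $i$ from $\omega$ and repeat:
\begin{enumerate}
\item Go to $i$ along a shortest path, with no updates on the way.
\item Replace $x$ by $\PX(x-\rho f_i(x)g)$, where $g\in\partial f_i(x)$.
\item With probability $\zeta$, draw the next agent from $\omega$ (a \emph{restart}). Otherwise draw it from row $i$ of $P$.
\end{enumerate}
\end{algo}
The position of the token together with its destination is a finite Markov chain. The algorithm does not use $\mu$.

For $M$ tokens, partition $\II$ into at most $\lceil M/2\rceil$ classes, with $d(i,j)\le r$ inside each class. Give each class $A$ at least $\max\{1,\lceil\lfloor M/2\rfloor\omega(A)\rceil\}$ tokens, using $M$ in all. Let $\pi_\ell$ be $\omega$ conditioned on the class of token $\ell$. Then
\begin{equation}\label{dom}
\sum_{\ell=1}^M\pi_\ell\ge \frac M3\,\omega .
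\end{equation}

\begin{algo}[$M$ tokens]\label{a:many}
Repeat the following round, which starts from $x_0$ and takes time $r+M$.
\begin{enumerate}
\item Each token $\ell$ independently draws an agent $i_\ell$ from $\pi_\ell$ and goes there.
\item For $t=0,\dots,M-1$, draw $\ell$ uniformly and set $x_{t+1}=\PX(x_t-f_{i_\ell}(x_t)g)$, where $g\in\partial f_{i_\ell}(x_t)$.
\item Start the next round from $x^+=\frac13\bigl(x_0+\frac1M\sum_{t<M}x_t+x_M\bigr)$.
\end{enumerate}
\end{algo}

\section{Convergence analysis}\label{s:an}

\subsection{Assumptions}

\emph{Notation.} The letters $c$ and $C$ denote positive absolute constants. For a family of vectors $y=(y_i)_{i\in\II}$, put $\|y\|_\omega^2=\sum_i\omega_i\|y_i\|^2$. In an undirected network, $B(i,r)=\{j:d(i,j)\le r\}$.

\begin{assumption}\label{as:lip}
Every subgradient of every $f_i$ at a point of $X$ has norm at most $1$.
\end{assumption}

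\begin{assumption}\label{as:eb}
$\sum_i\omega_if_i(x)^2\ge\mu\dist(x,X^*)^2$ for all $x\in X$.
\end{assumption}

\begin{assumption}\label{as:w}
$\max_i\omega_i\le1/3$.
\end{assumption}

Assumption~\ref{as:eb} holds whenever the objective has a sharp minimum with modulus $\sqrt\mu$. Assumption~\ref{as:w} holds for equal weights and $m\ge3$.

Let $K_M$ be the least $k$ for which some $M$-token scheme achieves
\[
\Pr\bigl(\dist(x^k,X^*)\le\varepsilon\dist(x^0,X^*)\bigr)\ge\tfrac12
\]
from every $x^0$, on every consistent problem of any dimension that satisfies Assumptions~\ref{as:lip} and~\ref{as:eb}. Define $K_{\rm loc}$ in the same way for local schemes. Throughout,
\[
0<\varepsilon\le1/10,\qquad \NN=\mu^{-1}\ln(1/\varepsilon).
\]

\subsection{Analysis}

\begin{theorem}\label{t:one}
Let $G$ be strongly connected, let Assumption~\ref{as:w} hold, and let $\mu\le1/(36\Delta^2)$. Then
\[
\tfrac1{24}\Lambda\,\NN\le K_{\rm loc}\le K_1\le C\Lambda\,\NN .
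\]
Algorithm~\ref{a:one} attains the upper bound.
\end{theorem}

For an undirected network, let $q_k=\min_{1\le|J|\le k}\sum_i\omega_i\,d(i,J)$ be the $k$-median cost.

\begin{theorem}\label{t:med}
Let $G$ be undirected and connected, and let Assumption~\ref{as:w} hold. For $M\ge1$, put
\[
L=\Bigl\lceil\log_2\frac1{\min_i\omega_i}\Bigr\rceil,\qquad \Theta_M=1+\frac{q_{8M}}{ML}.
\]
There is $\mu_0=\mu_0(G,\omega,M)>0$ such that, for $\mu\le\mu_0$,
\[
K_M\ge c\,\Theta_M\,\NN\qquad\text{and}\qquad K_{70ML}\le C\,\Theta_M\,\NN .
\]
\end{theorem}

\begin{theorem}\label{t:grid}
Let $G$ be undirected and connected, with $m\ge3$ and equal weights. Suppose that, for some $b,D\ge1$,
\[
b^{-1}r^D\le|B(i,r)|\le b\,r^D\qquad\text{for all $i$ and all integers }1\le r\le\Delta .
\]
For every $M\ge1$ there is $\mu_0=\mu_0(G,M)>0$ such that, for $\mu\le\mu_0$,
\[
K_M\asymp\Bigl(1+\frac{m^{1/D}}{M^{1+1/D}}\Bigr)\NN ,
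\]
with constants depending only on $b$ and $D$. Algorithm~\ref{a:many} attains the upper bound.
\end{theorem}

We need four lemmas. The first two concern the algorithms. For $0<\rho\le1$, $x\in X$, $g\in\partial f_i(x)$ and $z\in X^*$, the subgradient inequality gives
\begin{equation}\label{fejer}
\|\PX(x-\rho f_i(x)g)-z\|^2\le\|x-z\|^2-\rho f_i(x)^2 .
\end{equation}
The difficulty is that $x$ and $i$ are dependent. Both lemmas use convexity to replace $x$ by its conditional mean given $i$, and then show that these means are close together.

\begin{lemma}\label{l:one}
Let Assumptions~\ref{as:lip}--\ref{as:w} hold, with $\mu\le1/\Delta^2$. Cut the run of Algorithm~\ref{a:one} into rounds at the restarts. If a round starts at $x_0$ and ends at $x^+$, then
\[
\EE\dist(x^+,X^*)^2\le\Bigl(1-\frac{\rho\mu}{16\zeta}\Bigr)\dist(x_0,X^*)^2 .
\]
\end{lemma}

\begin{proof}
Let $(s_t)_{t\ge0}$ be the stationary chain with matrix $P$, and let $x_{t+1}$ be the update of $x_t$ at $s_t$. Then $x^+=x_T$, where $T$ is independent of the chain and $\Pr(T>t)=(1-\zeta)^t$. The iterates are bounded by~\eqref{fejer}. With $\alpha_t=\zeta(1-\zeta)^t$, define
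\[
y_i=\sum_t\alpha_t\EE[x_t\mid s_t=i],\qquad
h_i=\sum_t\alpha_t\EE[x_{t+1}-x_t\mid s_t=i],\qquad
e^2=\sum_t\alpha_t\EE f_{s_t}(x_t)^2 .
\]
Each $y_i$ lies in $X$, and Jensen's inequality gives
\begin{equation}\label{jensen}
\sum_i\omega_if_i(y_i)^2\le e^2,\qquad\|h\|_\omega\le\rho e .
\end{equation}
Let $P^*_{ji}=\omega_iP_{ij}/\omega_j$. This is the adjoint of $P$ in $L^2(\omega)$, and it is a contraction. Given $s_t$, the state $s_{t+1}$ is independent of $x_{t+1}$. Hence
\[
\EE[x_{t+1}\mid s_{t+1}=j]=\sum_iP^*_{ji}\,\EE[x_{t+1}\mid s_t=i].
\]
The family $\hat y=(y_i-x_0)_i$ therefore satisfies $\hat y=(1-\zeta)P^*(\hat y+h)$. It follows that
\[
\|\hat y\|_\omega\le\|h\|_\omega/\zeta,\qquad
\|(I-P^*)\hat y\|_\omega=\|P^*((1-\zeta)h-\zeta\hat y)\|_\omega\le2\|h\|_\omega .
\]
Put $\bar y=\sum_i\omega_iy_i$. Lemma~\ref{l:sdp}(ii), applied to the adjoint in each coordinate, gives $\|y-\bar y\|_\omega\le2(1+\Lambda)\rho e=2e$. The $f_i$ are $1$-Lipschitz on $X$, so~\eqref{jensen} and Assumption~\ref{as:eb} give $\sqrt\mu\dist(\bar y,X^*)\le3e$. Also $\|\bar y-x_0\|\le\rho e/\zeta\le e/\sqrt\mu$. Thus
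\[
\sqrt\mu\dist(x_0,X^*)\le4e .
\]
Finally, summing~\eqref{fejer} over $t<T$ gives $\EE\dist(x_T,X^*)^2\le\dist(x_0,X^*)^2-\rho e^2/\zeta$.
\end{proof}

\begin{lemma}\label{l:many}
Let Assumptions~\ref{as:lip} and~\ref{as:eb} hold, with $\mu\le1/M$. Each round of Algorithm~\ref{a:many} satisfies
\[
\EE\dist(x^+,X^*)^2\le(1-M\mu/162)\dist(x_0,X^*)^2 .
\]
Consequently $K_M\le C(1+r/M)\NN$.
\end{lemma}

\begin{proof}
Put $d_0=\dist(x_0,X^*)$, $v_t=\EE\|x_t-x_0\|^2$ and $e_t^2=\frac1M\sum_\ell\EE f_{i_\ell}(x_t)^2$. For convex weights $\alpha_j$,
\[
\Bigl\|\sum_j\alpha_jz_j\Bigr\|^2=\sum_j\alpha_j\|z_j\|^2-\sum_{j<l}\alpha_j\alpha_l\|z_j-z_l\|^2 .
\]
Apply this to $x^+-z$, where $z$ is the point of $X^*$ nearest to $x_0$. With~\eqref{fejer}, it yields
\begin{equation}\label{progress}
d_0^2-\EE\dist(x^+,X^*)^2\ge\frac13\sum_{t<M}e_t^2+\frac1{9M}\sum_{t<M}v_t .
\end{equation}
Fix $t<M$, and put $y_\ell=\EE[x_t\mid i_\ell]$ and $\bar y=\EE x_t$. The agents $i_\ell$ are independent. So the vectors $y_\ell-\bar y$ are the projections of $x_t-\bar y$ onto mutually orthogonal subspaces of $L^2$, and $\sum_\ell\EE\|y_\ell-\bar y\|^2\le v_t$. Jensen's inequality and the Lipschitz property give
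\[
\sum_\ell\EE f_{i_\ell}(\bar y)^2\le2\sum_\ell\EE f_{i_\ell}(y_\ell)^2+2v_t\le2Me_t^2+2v_t .
\]
By~\eqref{dom} and Assumption~\ref{as:eb}, the left side is at least
\[
\frac{M\mu}3\dist(\bar y,X^*)^2\ge\frac{M\mu}3\Bigl(\frac{d_0^2}2-v_t\Bigr).
\]
Hence $M\mu d_0^2/6\le2Me_t^2+3v_t$. Averaging over $t$ shows that the right side of~\eqref{progress} is at least $M\mu d_0^2/162$. By Markov's inequality, $\lceil162\ln(2/\varepsilon^2)/(M\mu)\rceil$ rounds suffice.
\end{proof}

We turn to lower bounds. Fix a realization of a scheme up to time $k$. An \emph{itinerary} is a possibly empty sequence of agents $i_1,\dots,i_l$, with times $1\le k_1<\dots<k_l\le k$, such that some token is at $i_j$ at time $k_j$. For a local scheme we also require $d(i_j,i_{j+1})\le k_{j+1}-k_j$. In both cases, a subsequence of an itinerary is an itinerary. The next lemma reduces all steps~\eqref{step} to plain projections.

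\begin{lemma}\label{l:dil}
Let Assumption~\ref{as:w} hold and let $\mu\le1/36$. Let $\Pi_1,\dots,\Pi_m$ be orthogonal projectors on a Euclidean space $E$ with $\sum_i\omega_i(I-\Pi_i)\succeq6\mu I$. Fix $k\ge1$. There are a finite-dimensional space $H\supseteq E$ and subspaces $V_i\subseteq H$ with the following properties.
\begin{itemize}
\item[(i)] With $X=H$, the functions $f_i=\dist(\cdot,V_i)$ satisfy Assumptions~\ref{as:lip} and~\ref{as:eb}, and $X^*=\{0\}$.
\item[(ii)] For every scheme started at $x^0\in E$, the $E$-component of $x^k$ is a convex combination of the vectors $\Pi_{i_l}\cdots\Pi_{i_1}x^0$ over itineraries.
\end{itemize}
\end{lemma}

\begin{proof}
Call a word over $\II$ \emph{reduced} if consecutive letters differ. For each reduced word $w=w_1\cdots w_l$ with $1\le l\le k$, let $H_w$ be a copy of $\ker\Pi_{w_1}$. Let $H$ be the orthogonal sum of $E$ and all the $H_w$. Define $R_i$ on $H$ as follows.
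\begin{itemize}
\item It fixes the range of $\Pi_i$ and exchanges $\ker\Pi_i\subseteq E$ with $H_i$.
\item For $w$ not ending in $i$, it exchanges $H_w$ with $H_{wi}$ if $|w|<k$, and it equals $-I$ on $H_w$ if $|w|=k$.
\end{itemize}
Then $R_i$ is a symmetric involution, so it is the reflection in its fixed space $V_i$.

(i) We have $2f_i(z)^2=\langle z,(I-R_i)z\rangle$. An exchanged pair of components $(a,a')$, where $a'$ belongs to the longer word, contributes
\[
\|a-a'\|^2\ge\tfrac13\|a\|^2-\tfrac12\|a'\|^2 .
\]
A negated component $a$ contributes $2\|a\|^2\ge\frac13\|a\|^2$. Now sum with the weights $\omega_i$. If $w$ ends in $i$, the coefficient of $\|z_w\|^2$ is at least $(1-\omega_i)/3-\omega_i/2\ge1/18\ge2\mu$. The $E$-component $v$ contributes at least $\frac13\sum_i\omega_i\|(I-\Pi_i)v\|^2\ge2\mu\|v\|^2$. Hence $\sum_i\omega_if_i(z)^2\ge\mu\|z\|^2$.

(ii) A step~\eqref{step} at agent $i$ is a convex combination of $x$ and $R_ix$. By induction on time, $x^k$ is a convex combination of vectors $R_{i_l}\cdots R_{i_1}x^0$ over itineraries. Cancelling equal consecutive letters leaves a subsequence, so we may assume that $w=i_1\cdots i_l$ is reduced. Induction on $l$ then shows that this vector is $\Pi_{i_l}\cdots\Pi_{i_1}x^0$ plus components in the spaces $H_u$, where $u$ runs over the nonempty suffixes of $w$.
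\end{proof}

The last lemma constructs a system in which progress requires repeated visits to more regions than the tokens can occupy at once.

\begin{lemma}\label{l:sep}
Let Assumption~\ref{as:w} hold. Let $A_1,\dots,A_N\subseteq\II$ be nonempty, and let $r_1,\dots,r_N>0$ be real numbers such that the sets $U_a=\{j:d(j,A_a)<r_a\}$ are disjoint. Put $z_a=\omega(A_a)r_a$ and $Z=\sum_az_a$. If $Z\ge2M\max_az_a$, then $K_M\ge c(Z/M)\NN$ for all sufficiently small $\mu$.
\end{lemma}

\begin{proof}
\emph{The system.} Put $w_a=\omega(A_a)$ and $S=\sum_aw_az_a$. Define a unit vector $p\in\R^N$ by $p_a=(w_az_a/S)^{1/2}$. Then
\[
\sum_ap_a^2/w_a=Z/S,\qquad z_a/p_a=\sqrt{Sr_a}.
\]
Let $p_*=\min_ap_a$ and $\eta=12Z\mu/S$. Take $\mu\le1/36$ so small that $\eta\le p_*^2/32$ and $\eta\le Z\min_aw_a/S$.

Let $W=I-(1-\eta)pp^T$. For $x\in E=\R^N$, write $u=W^{1/2}x$ and $\beta=\langle p,u\rangle=\sqrt\eta\,\langle p,x\rangle$. For $i\in A_a$, let $\Pi_i$ project onto the hyperplane $\{x:u_a=0\}$; call this an \emph{$a$-projection}. For all other agents let $\Pi_i=I$. The squared distance from $x$ to the $a$-th hyperplane is $u_a^2/W_{aa}\ge u_a^2$. By Cauchy--Schwarz,
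\begin{equation}\label{norm}
\|x\|^2=\|u\|^2+(\eta^{-1}-1)\beta^2\le\frac{2Z}{S\eta}\sum_aw_au_a^2=\frac1{6\mu}\sum_aw_au_a^2 .
\end{equation}
So Lemma~\ref{l:dil} applies. Start from $x^0=p$, and follow the projections along any itinerary.

\emph{One projection.} An $a$-projection subtracts from $u$ the $a$-th column of $W$, multiplied by $u_a/W_{aa}$. Call $\vartheta=p_au_a/W_{aa}$ its \emph{size}. The projection sets $u_a$ to zero, adds $(1-\eta)p_{a'}\vartheta$ to every other $u_{a'}$, and lowers $\beta$ by $\eta\vartheta$. Thus $u$ stays nonnegative and $u_a\le\beta/p_a$. Since $N\ge2$, we have $W_{aa}\ge1-p_a^2\ge p_*^2$. So one projection lowers $\beta$ by at most $\beta/32$.

\emph{One phase.} Cut the itinerary into phases. A phase that begins with $\beta=\beta_0$ ends as soon as $\beta\le\beta_0/2$, and at that moment $\beta\ge\beta_0/4$. Consider a complete phase that spans $T$ time instants. The total size of its projections is $V\ge\beta_0/(2\eta)$.

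At the start of the phase $\|u\|\le\beta_0/p_*$, so $\|x\|^2\le2\beta_0^2/\eta$ by~\eqref{norm}. Each $a$-projection lowers $\|x\|^2$ by at least $u_a^2$. Therefore
\begin{equation}\label{diss}
\sum u_a^2\le2\beta_0^2/\eta ,
\end{equation}
where the sum runs over the projections of the phase and $u_a$ is the coordinate being set to zero.

Call $a$ \emph{vacant} at a given time if no token is in $U_a$. At most $M$ indices are not vacant, so the vacant ones always satisfy $\sum z_a\ge Z/2$. Let $V_a$ be the total size of the projections of the phase made while $a$ is vacant. Then
\begin{equation}\label{vac}
\sum_az_aV_a\ge ZV/2 .
\end{equation}

The $a$-projections cut the phase into \emph{$a$-gaps}. The total size of the projections within an $a$-gap is at most $2u_a/p_a\le2\beta_0/p_*^2$, where $u_a$ is taken at the end of the gap. So the first and last $a$-gaps contribute at most $4\beta_0/p_*^2\le V/4$ to $V_a$. Let $\mathcal G$ be the collection, over all $a$, of the other $a$-gaps that contain a time at which $a$ is vacant.

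An $a$-gap in $\mathcal G$ is closed by a token that was outside $U_a$ during the gap and has then reached $A_a$. That token spent its last $\lceil r_a\rceil$ instants in $U_a$. The sets $U_a$ are disjoint, so no pair of a token and an instant is counted twice. Hence $\sum_{\mathcal G}r_a\le MT$. By~\eqref{vac}, Cauchy--Schwarz and~\eqref{diss},
\[
\frac{Z\beta_0}{8\eta}\le\frac{ZV}4\le\sum_{\mathcal G}\frac{2z_au_a}{p_a}
=2\sqrt S\sum_{\mathcal G}\sqrt{r_a}\,u_a\le2\beta_0\sqrt{\frac{2SMT}\eta}.
\]
This gives
\[
T\ge T_0:=\frac{Z^2}{512SM\eta}=\frac Z{6144M\mu}.
\]

\emph{Conclusion.} At most $k/T_0$ phases are complete by time $k$. Thus
\[
\langle p,\Pi_{i_l}\cdots\Pi_{i_1}x^0\rangle\ge\tfrac12\,4^{-k/T_0}
\]
for every itinerary. On the problem of Lemma~\ref{l:dil}, every realization of every scheme therefore has $\|x^k\|\ge\frac12\,4^{-k/T_0}$, while $\|x^0\|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:one}]
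\emph{Upper bound.} Run Algorithm~\ref{a:one} for $\nu=\lceil16\zeta(\rho\mu)^{-1}\ln(4/\varepsilon^2)\rceil$ rounds. By Lemma~\ref{l:one} and Markov's inequality, the required accuracy holds with probability at least $3/4$.

In each round, the token reaches its first agent in time at most $\Delta$. By Lemma~\ref{l:sdp}(ii), each later jump takes expected time at most $2$. So a round takes expected time at most $\Delta+2/\zeta=3\Delta$. With probability at least $3/4$, all $\nu$ rounds are finished by time $12\Delta\nu$. The distance to $X^*$ never increases, so $K_1\le12\Delta\nu\le C(1+\Lambda)\NN$. Finally, $\Lambda\ge2/3$.

\emph{Lower bound.} Take the vectors $\varphi_i$ of Lemma~\ref{l:sdp}(iii), and put $\delta_{ij}=\|\varphi_i-\varphi_j\|^2$. Let $\tau=12\mu/\Lambda\le1/(2\Delta)$. The Gaussian kernel is positive semidefinite~\cite{Sch}, so there are unit vectors $\xi_i\in E=\R^m$ with $\langle\xi_i,\xi_j\rangle=e^{-\tau\delta_{ij}}$. Put $\Pi_i=\xi_i\xi_i^T$. Since $2\tau\delta_{ij}\le1$,
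\[
\Bigl\|\sum_i\omega_i\Pi_i\Bigr\|^2\le\operatorname{tr}\Bigl[\Bigl(\sum_i\omega_i\Pi_i\Bigr)^2\Bigr]
=\sum_{i,j}\omega_i\omega_je^{-2\tau\delta_{ij}}\le1-\tau\Lambda=1-12\mu .
\]
Hence $\sum_i\omega_i(I-\Pi_i)\succeq6\mu I$, and Lemma~\ref{l:dil} applies with $x^0=\xi_1$.

For an itinerary of a local scheme, sum the inequalities of Lemma~\ref{l:sdp}(iii) around the closed sequence $1,i_1,\dots,i_l,1$. The terms $\psi_i$ cancel, and we get
\[
\langle\xi_1,\Pi_{i_l}\cdots\Pi_{i_1}\xi_1\rangle
=e^{-\tau(\delta_{1i_1}+\delta_{i_1i_2}+\dots+\delta_{i_l1})}\ge e^{-\tau(k+2\Delta)}\ge e^{-1-\tau k}.
\]
So $\|x^k\|\ge e^{-1-\tau k}$ in every realization. Accuracy $\varepsilon\le1/10$ requires $k\ge\ln(1/\varepsilon)/(2\tau)=\Lambda\NN/24$.
\end{proof}

An $M$-token scheme on $G$ is a local scheme on the complete network. So Theorem~\ref{t:one} also gives
\begin{equation}\label{base}
K_M\ge\NN/36\qquad\text{for all $M$ and all }\mu\le1/36 .
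\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:med}]
If $8M\ge m$, then $q_{8M}=0$ and the lower bound is~\eqref{base}. Otherwise it follows from~\eqref{base} and Lemmas~\ref{l:sep} and~\ref{l:med}.

For the upper bound, let $J$ attain $q_{8M}$, and assign each agent to a nearest center in $J$. Put $h=\lceil\Theta_M\rceil\le m$. For $j\in J$, define
\[
\sigma_j=\sum_{i\text{ assigned to }j}\omega_i\bigl(1+2d(i,j)/h\bigr),
\]
and station $n_j=\lceil6\sigma_j\rceil+6L$ tokens at $j$. Since $q_{8M}/h\le ML$ and $L\ge2$, the number of tokens is at most $6+12ML+8M(6L+1)\le70ML$.

In each round, draw agents $i_1,\dots,i_\Delta$ independently from $\omega$. Schedule the update at $i_t$ for time $\Delta+th$ of the round. It needs one token from the center of $i_t$ during the closed interval of radius $d(i_t,J)$ around that time. At a fixed time, the number of intervals of center $j$ in progress is a sum $Y$ of independent indicators, and $\EE Y\le\sigma_j$.

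We use the Chernoff bound $\Pr(Y\ge s)\le2^{-s}$ for $s\ge6\,\EE Y$ \cite[Theorem~4.4]{MU}. It gives $\Pr(Y\ge n_j)\le m^{-6}$. There are at most $m$ centers and $3m^2$ instants. So, except with probability $3m^{-3}$, the intervals can be allotted greedily to the tokens, and the round takes time at most $3\Delta h$. In the exceptional case, one token visits $i_1,\dots,i_\Delta$ in turn and returns, in time at most $m^2$. The expected duration of a round is therefore at most $4\Delta h$.

In either case the agents are used in the order drawn. With the updates~\eqref{fejer} for $\rho=1$, each update multiplies $\EE\dist(x,X^*)^2$ by at most $1-\mu$. Take $\mu\le1/\Delta$ and run $\lceil\ln(4/\varepsilon^2)/(\mu\Delta)\rceil$ rounds. Applying Markov's inequality to the error and to the duration gives $K_{70ML}\le Ch\NN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:grid}]
For the upper bound, let $t=\lceil(2bm/M)^{1/D}\rceil$. If $t\ge\Delta$, use a single class. Otherwise take a maximal set of agents at mutual distances greater than $2t$. Their balls of radius $t$ are disjoint, so there are at most $bm/t^D\le M/2$ of them. Assigning every agent to a nearest one gives classes of diameter at most $4t$. In both cases, apply Lemma~\ref{l:many} with $r\le4t$.

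For the lower bound, let $t=\lfloor\frac14(m/(2bM))^{1/D}\rfloor$. If $t=0$, then $m/M$ is bounded and~\eqref{base} suffices. Otherwise $4t\le\Delta$, because $m\le b\Delta^D$. A maximal set of agents at mutual distances greater than $4t$ has at least $m/(b(4t)^D)\ge2M$ elements. Let $A_1,\dots,A_{2M}$ be the balls of radius $t$ around $2M$ of them. Choose $r_a\le t$ so that $\omega(A_a)r_a=t^{D+1}/(bm)$. Lemma~\ref{l:sep} applies, with
\[
Z/M=2t^{D+1}/(bm)\asymp m^{1/D}/M^{1+1/D}.
\]
Together with~\eqref{base}, this completes the proof.
\end{proof}

\begin{remark}\label{r:credit}
Program~\eqref{sdp} is a minimum-cost relative of the expander flows of Arora, Rao and Vazirani~\cite{ARV}. Its dual resembles the embedding dual of the fastest mixing problem~\cite{BDX,Roch}, but it constrains all pairs of agents and not only neighbors. Auxiliary states along shortest paths were used for distributed averaging in~\cite{JSS}. Lemma~\ref{l:dil} adapts the construction of positive definite functions on free groups and free products due to Haagerup~\cite{Haa} and Bo\.zejko~\cite{Boz}. Lemma~\ref{l:med} combines the radii of Mettu and Plaxton~\cite{MP}, as analyzed in~\cite{BCIS}, with Awerbuch's ball growing~\cite{Awe}. The factor $1-\mu$ for independent sampling is the standard estimate, as in~\cite{SV}.
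\end{remark}

\section{Examples}\label{s:ex}

The examples are analytical, and the weights are equal. Write $\bar d=\sum_{i,j}\omega_i\omega_jd(i,j)$.

\emph{Trees, cycles, grids and hypercubes.} These metrics embed isometrically in $\ell_1$, so $d(i,j)=\|\varphi_i-\varphi_j\|^2$ for suitable vectors $\varphi_i$. The last constraint of~\eqref{sdp} then gives $\Lambda\ge\bar d$, and hence $\Lambda=\bar d$. On a path, $\Lambda=(m^2-1)/(3m)$. By comparison, every symmetric nearest-neighbor chain on the path has relaxation time at least of order $m^2$.

\emph{Expanders.} Suppose that the simple random walk on a regular undirected network has spectral gap $\gamma$. Its transition matrix divided by $\gamma m$ is feasible in~\eqref{sdp}, so $\Lambda\le1/\gamma$. On bounded-degree expanders, Algorithm~\ref{a:one} thus takes time $O(\NN)$, although $\bar d$, $q_8$ and the mixing time of the walk are all of order $\ln m$. In particular, the factor $L$ cannot be removed from the lower bound of Theorem~\ref{t:med}.

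\emph{Several tokens on a path.} Theorem~\ref{t:grid} gives $K_M\asymp(1+m/M^2)\NN$. So $\sqrt m$ centrally averaged tokens already reach the limit~\eqref{base}. With communication only along the links, even $m$ tokens need time of order $m\NN$.

\emph{The restriction on the steps.} All our hard instances are systems of linear equations. On such systems, one token per agent with unrestricted steps can run the Chebyshev iteration, in time $O(\mu^{-1/2}\ln(1/\varepsilon))$. For two subspaces, steps within~\eqref{step} already give a square-root improvement of the rate~\cite{FG}. This explains the roles of~\eqref{step} and of Assumption~\ref{as:w} in our lower bounds.

\section{Conclusions}\label{s:con}

For consistent problems with a small error bound constant and weights at most $1/3$, the best route for one token with steps~\eqref{step} is given by a semidefinite program, up to an absolute factor. Central averaging changes the answer. On networks with polynomial growth, assigning each token to one region is optimal up to constants and yields a superlinear speed-up.

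The results do not cover inconsistent problems, noisy subgradients, momentum or longer steps. Theorem~\ref{t:med} leaves a logarithmic gap in the number of tokens. The instances of Lemma~\ref{l:dil} have dimension exponential in the time horizon. If steps are limited to Polyak's step itself, that lemma is unnecessary and dimension $m$ suffices.

\appendix
\section{Preliminary results}

\begin{lemma}\label{l:sdp}
Under Assumption~\ref{as:w}, the following hold.
\begin{itemize}
\item[(i)] The minimum in~\eqref{sdp} is attained, and $2/3\le\Lambda\le\bar d$.
\item[(ii)] The matrix $P$ in~\eqref{chain} is stochastic with stationary distribution $\omega$, and $\sum_{i,j}\omega_iP_{ij}d(i,j)\le1$. On the mean-zero functions in $L^2(\omega)$, we have $\|(I-P)^{-1}\|\le1+\Lambda$.
\item[(iii)] There are vectors $\varphi_i$ and numbers $\psi_i$ such that, for all $i$ and $j$,
\[
\|\varphi_i-\varphi_j\|^2\le d(i,j)+\psi_i-\psi_j,\qquad \|\varphi_i-\varphi_j\|^2\le\Delta,
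\]
and $\sum_{i,j}\omega_i\omega_j\|\varphi_i-\varphi_j\|^2=\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The choice $F_{ij}=\omega_i\omega_j$ is feasible, and the sublevel sets are compact. Taking $v$ to be the indicator of $i$ gives $\sum_jF_{ij}\ge\omega_i(1-\omega_i)$. Hence $\Lambda\ge2/3$.

(ii) The matrix $Q$ generates a continuous-time chain, for which $\omega$ is stationary by the balance constraint. The matrix $P$ describes this chain after an independent exponential time of mean $1/\Lambda$. In stationarity, the expected total length of the jumps per unit time is $\sum F_{ij}d(i,j)=\Lambda$. The triangle inequality gives the bound on the mean distance. For mean-zero $v$,
\[
\langle v,-Qv\rangle_\omega=\tfrac12\sum F_{ij}(v_i-v_j)^2\ge\|v\|_\omega^2 .
\]
So $\|Q^{-1}\|\le1$ on this subspace, where $(I-P)^{-1}=I-\Lambda Q^{-1}$.

(iii) Maximize $\sum\omega_i\omega_j\|\varphi_i-\varphi_j\|^2$ subject to the first inequality for all $i\ne j$. This is a semidefinite program in $\psi$ and the Gram matrix of the $\varphi_i$. The constraints for $(i,j)$ and $(j,i)$ imply $\|\varphi_i-\varphi_j\|^2\le\Delta$ and $|\psi_i-\psi_j|\le\Delta$, so the maximum is attained. The Lagrangian dual, with multipliers $F_{ij}$, is~\eqref{sdp}. A small positive multiple of the identity, with $\psi=0$, is strictly feasible. Hence the two values are equal.
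\end{proof}

\begin{lemma}\label{l:med}
In the setting of Theorem~\ref{t:med}, let $8M<m$. There are sets and radii that satisfy the hypotheses of Lemma~\ref{l:sep}, with $Z\ge q_{8M}/(16L)$.
\end{lemma}

\begin{proof}
For $z>0$, define $t_i>0$ by
\[
\sum_j\omega_j\,(t_i-d(i,j))_+=z .
\]
Then $|t_i-t_j|\le d(i,j)$ by the triangle inequality, and $\omega(B(i,t_i/2))\le2z/t_i$. The ratio $\sum_i\omega_it_i/z$ is continuous in $z$. It equals $m$ for small $z$ and tends to $1$ as $z\to\infty$. Choose $z$ so that it equals $8M$.

Scan the agents by increasing $t_i$. Keep $i$ if $B(i,t_i)$ is disjoint from the balls already kept. Every agent $j$ is then within $2t_j$ of a kept agent. Each kept ball satisfies
\[
\sum_{j\in B(i,t_i)}\omega_jt_j\ge\sum_j\omega_j(t_i-d(i,j))_+=z,
\]
so at most $8M$ agents are kept. Thus $q_{8M}\le2\sum_j\omega_jt_j=16Mz$.

To construct the sets, start with $Y=\II$ and repeat the following until $Y$ is empty. Choose $i\in Y$ with the largest $t_i$, and put $r=t_i/(4L)$. Some $s\in\{0,2r,\dots,2(L-1)r\}$ satisfies
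\[
\omega\bigl(Y\cap B(i,s+2r)\bigr)\le2\,\omega\bigl(Y\cap B(i,s)\bigr),
\]
since otherwise $\omega(Y)>2^L\omega_i\ge1$. Output the set $Y\cap B(i,s)$ with radius $r$, and delete $B(i,s+2r)$ from $Y$.

Later sets are at distance greater than $2r$ from this one and have radii at most $r$. So the neighborhoods $U_a$ are disjoint. Since $s\le t_i/2$, every set has $z_a\le z/(2L)$. Also, $z_a$ is at least $1/(8L)$ times the sum of $\omega_jt_j$ over the agents deleted with it. Therefore $Z\ge Mz/L$, which is at least both $2M\max_az_a$ and $q_{8M}/(16L)$.
\end{proof}

\end{document}
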